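# Dead Zones in Dynamic Data Types: Which Rounding Rules Can Be Trapped at Strict Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic data type rounds the messages of a distributed method to a finite grid that shrinks geometrically. The existing analysis of EF21, DIANA and DASHA with such grids assumes that no message overflows, and concludes that the gradient becomes small. We ask whether the limit is also second-order stationary, as it is for randomly initialized gradient descent. The answer depends on the support of the rounding rule rather than on its bias.

Suppose that both neighbours of every off-grid value have positive probability. Then, for $C^\infty$ problems that are $L$-smooth and bounded below, and from almost every starting point, almost every run with finitely many overflows converges to a second-order stationary point. If instead the rule has a dead zone of relative width $\tau$, then $O(1/\tau)$ workers and a slowly halved grid can make each method converge to a strict local maximum without any overflow. For symmetric rules this is an exact dichotomy. For round-to-nearest, one worker suffices: for every small stepsize and slow halving, we construct a function on $\mathbb R^{18}$ on which EF21 converges to a nondegenerate saddle from a whole ball of starting points.

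## 1 Introduction

Communication often limits distributed training, so workers compress what they send. In EF21 (Richtárik et al., 2021), DIANA (Mishchenko et al., 2019) and DASHA (Tyurin & Richtárik, 2022), the messages become smaller as the method converges. It is then natural to keep the number of bits fixed and shrink the rounding grid.

The paper *Dynamic Compression in Distributed Communications for Reduction of Transmission Losses*, cited below as [DC], calls this a dynamic data type. Assuming that inputs never exceed the largest grid value, it obtains the $O(1/K)$ nonconvex rate with no error floor. The rounding errors decay geometrically, so the method looks asymptotically like gradient descent.

Gradient descent has a stronger property. For a $C^2$ function with $L$-Lipschitz gradient and a stepsize below $1/L$, the starting points from which it converges to a strict saddle form a null set (Lee et al., 2019). Here a *strict saddle* is a critical point whose Hessian has a negative eigenvalue. We study when the guarantee of [DC] can be improved in the same way.

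### 1.1 Compression

Fix a finite grid $\mathcal A=\{0=a_0<a_1<\dots<a_M\}$ and a scale $\delta>0$.

**Definition 1** (Rounding rule). *A **rounding rule** is a nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. If $|u|/\delta=a_i+t(a_{i+1}-a_i)$ with $t\in[0,1]$, then*

$$\mathcal D(u,\delta)=\begin{cases}\operatorname{sign}(u)\,a_{i+1}\delta&\text{with probability }\varphi(t),\\ \operatorname{sign}(u)\,a_i\delta&\text{otherwise.}\end{cases}$$

*If $|u|>a_M\delta$, an **overflow** occurs and the output is $\operatorname{sign}(u)a_M\delta$. Vectors are rounded coordinatewise, and every rounding uses fresh randomness.*

The two compressors of [DC] are round-to-nearest and the unbiased rule $\varphi(t)=t$.

## 2 Related Works and Our Contribution

Shrinking quantizers come from control theory (Brockett & Liberzon, 2000). They preserve linear rates under strong convexity (Magnússon et al., 2020; Michelusi et al., 2022) and under the Polyak–Łojasiewicz condition (Xu et al., 2022). For general nonconvex problems, [DC] and Wang et al. (2026) prove first-order guarantees.

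Classical saddle avoidance for stochastic methods needs noise that excites the unstable directions (Pemantle, 1990; Mertikopoulos et al., 2020). Second-order guarantees under compression supply this noise deliberately. Avdiukhin & Yaroslavtsev (2021) and Chen, Li & Chi (2023) add a perturbation, and Bo & Wang (2024) design a quantizer whose noise persists. In a dynamic data type, the noise decays geometrically, vanishes on grid points and may be biased.

Recent work dispenses with excitation for random coordinate descent (Chen, Li & Li, 2025) and through a pathwise Lyapunov–Perron argument (Qiu et al., 2026). Rounding poses a different difficulty. Once the random thresholds are fixed, the update is discontinuous in the starting point, and Theorem 3 shows that the basin of a saddle can then contain an open set.

Our contributions are the following.

• **Avoidance without excitation or unbiasedness.** If the rule is random at every off-grid value, then from almost every start, runs with finitely many overflows almost surely converge to second-order stationary points (Theorem 1). The saddles need not be isolated.

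• **A matching converse.** Every dead zone permits convergence to a strict local maximum, given enough workers and slow refinement (Theorem 2). This includes standard stochastic rounding with any fixed number of random bits.

• **A single-worker trap.** With round-to-nearest, a small stepsize and slow refinement, EF21 can converge to a nondegenerate saddle from a ball of starting points, even though the objective never increases (Theorem 3).

The last construction borrows two classical ideas: quantized feedback can confine an unstable linear system (Delchamps, 1990), and redundant digits let a division algorithm tolerate inexact comparisons (Robertson, 1958).

## 3 Main Part

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where worker $i$ holds $f_i$.

**Assumption 1.** *Each $f_i$ is $C^\infty$ with $L$-Lipschitz gradient, and $f$ is bounded below.*

### 3.1 New Definitions

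**Definition 2.** *A rule is **fully random** if $0<\varphi(t)<1$ for all $t\in(0,1)$. It has a **dead zone** of width $\tau\in(0,\frac12]$ if $\varphi(\tau)=0$. It is **symmetric** if $\varphi(t)+\varphi(1-t)=1$ for all but countably many $t$.*

By monotonicity, a symmetric rule is either fully random or has a dead zone. All four rules below are symmetric. Croci et al. (2022) survey the stochastic ones.

| Rule | $\varphi(t)$ for $0<t<1$ | Type |
|---|---|---|
| Round-to-nearest | $\mathbf 1[t>1/2]$ | dead zone |
| Stochastic rounding with $r$ random bits | $2^{-r}\lfloor 2^rt+1/2\rfloor$ | dead zone, any $\tau<2^{-r-1}$ |
| Exact stochastic rounding | $t$ | fully random |
| Coin flip | $1/2$ | fully random |

### 3.2 Dynamic Data Type

As in [DC], the grid is rescaled every $N$ iterations. Iteration $k$ uses the scale

$$\delta_k=\delta_0\rho^{\lfloor k/N\rfloor},\qquad 0<\rho<1.$$

A block of $N$ iterations with one scale is a *stage*.

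**Definition 3.** *The data type is **regular** if $\rho=\frac12$, the $a_i$ are integers, $a_1=1$, $a_M\ge3$, and $a_{i+1}\le2a_i$ for $i\ge1$.*

This covers uniform grids and the grid $\{0,1,2,4,\dots\}$ recommended in [DC].

### 3.3 Method Implementation

Set $x^{-1}=x^0$ and $h_i^0=0$. Dropping the index $i$ denotes the average over workers. All three methods have the form

$$\begin{aligned}v_i^k&=\nabla f_i(x^k)-\beta\nabla f_i(x^{k-1})-(1-\beta)h_i^k,&\Delta_i^k&=\mathcal D(v_i^k,\delta_k),\\ h_i^{k+1}&=h_i^k+\alpha\Delta_i^k,\qquad g^{k+1}=h^k+\Delta^k,&x^{k+1}&=x^k-\gamma g^{k+1}.\end{aligned}\tag{1}$$

EF21 has $\alpha=1$ and $\beta=0$. DIANA has $\alpha\in(0,1]$ and $\beta=0$. DASHA has $\alpha=1$ and momentum $1-\beta\in(0,1]$.

Put $g^0=0$, $\zeta_i^k=\Delta_i^k-v_i^k$ and $e^k=g^{k+1}-\nabla f(x^k)$. In all three cases,

$$e^k=\beta e^{k-1}+\zeta^k.\tag{2}$$

### 3.4 Convergence Analysis

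**Theorem 1** (Fully random rules). *Let Assumption 1 hold and $\gamma\le1/L$. Run EF21, DIANA or DASHA with a fully random rule and any $\mathcal A,\delta_0,\rho,N$. Then for Lebesgue-almost every $x^0$, almost surely on the event that only finitely many overflows occur, $x^k$ converges to a point $\bar x$ with*

$$\nabla f(\bar x)=0,\qquad\nabla^2f(\bar x)\succeq0.$$

This overflow condition is weaker than the standing assumption of [DC, Appendix A.1]. The examples below have no overflow at all.

**Theorem 2** (Dead zones). *Take any of the three methods, a regular data type, and a rule with a dead zone of width $\tau$. Suppose that*

$$\gamma\le\frac1L,\qquad n\ge\frac{540}{\tau\alpha(1-\beta)^2},\qquad N\ge\frac{2n}{\gamma L}.$$

*Then there is a problem on $\mathbb R$ satisfying Assumption 1, with $f(x)=-Lx^2/(2n)$ near $0$, that has the following property. For every $|x^0|\le\delta_0/L$, with probability one, no overflow occurs and $|x^k|=O(\delta_k)$.*

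**Corollary.** *Fix one of the three methods and a symmetric rule. The conclusion of Theorem 1 holds for all $n$, all problems satisfying Assumption 1, all $\gamma\le1/L$ and all data types if and only if the rule has no dead zone.*

Thus the heavily biased coin flip has the property. Stochastic rounding with $r$ bits lacks it, although its bias is at most $2^{-r-1}$ of a grid gap. Clamping its off-grid probabilities to $[2^{-r},1-2^{-r}]$ restores the property at no communication cost.

Theorem 2 hides the negative curvature in workers that never transmit a nonzero value. For round-to-nearest, heterogeneity is unnecessary.

**Theorem 3** (One worker). *There are absolute constants $c,C>0$ with the following property. Fix $\gamma\le c/L$, a regular grid, a scale $\delta_0$, and a set $X\subset\mathbb R^{18}$ with $L\operatorname{diam}X\le(a_M-1)\delta_0$. Then there are a function $f$ satisfying Assumption 1 and a critical point $x^*$ such that:*

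1. *Outside a ball, $f$ is a strongly convex quadratic.*
2. *Near $x^*$, $f$ is a nondegenerate quadratic, and $\lambda_{\min}(\nabla^2f(x^*))\le-cL$.*
3. *For every $N\ge C/(\gamma L)$ and every $x^0\in X$, single-worker EF21 with round-to-nearest never overflows, $f(x^k)$ is nonincreasing, and $\|x^k-x^*\|=O(\delta_k)$.*

The condition on $X$ only asks the initial grid to cover the variation of the gradient over $X$. The number of levels is otherwise arbitrary. Slow refinement is also the regime of [DC, Theorem 2], where $N$ is of order $1/(\gamma\mu)$ for a Polyak–Łojasiewicz constant $\mu$.

## 4 Limitations

Theorem 1 is asymptotic and does not bound the probability of overflow. A run that leaves a saddle late may need a larger grid. Data-dependent grids are not covered.

The function in Theorem 3 depends on $\gamma$, the initial grid and $X$, and its dimension and constants are not optimized. We do not know whether $r$-bit stochastic rounding can be trapped with a number of workers independent of $r$.

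## A Fully Random Rules

A *run* is the sequence of iterates generated by one sequence of rounding outcomes.

**Lemma 1.** *There is a deterministic constant $C_0$ such that every run with finitely many overflows converges to a critical point $\bar x$, and $\|x^j-\bar x\|\le C_0\delta_k$ for all $k\ge1$ and $j\ge k-1$.*

*Proof.* We always have $\|\Delta^k\|\le\sqrt d\,a_M\delta_k$ and $\sum_{j\ge k}\delta_j\le N\delta_k/(1-\rho)$. Hence $h^k$ has a limit $h^\infty$, and $\|g^{k+1}-h^\infty\|=O(\delta_k)$ with a deterministic constant.

With finitely many overflows, $\zeta^k\to0$. By (2), $e^k\to0$, so $\nabla f(x^k)\to h^\infty$. Smoothness gives

$$f(x^{k+1})-f(x^k)\le-\tfrac\gamma2\|h^\infty\|^2+o(1).$$

Since $f$ is bounded below, $h^\infty=0$. Summing the steps proves the claim. $\square$

Put $y^k=x^k-\beta x^{k-1}$. The next lemma shows that the unstable component of $y^k$ must become much smaller than the grid scale.

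**Lemma 2.** *Fix $x^0$. Almost every run with finitely many overflows has the following property. For every unit eigenvector $w$ of $\nabla^2f(\bar x)$ with negative eigenvalue,*

$$Y_k:=\langle w,\,y^k-(1-\beta)\bar x\rangle=o(\delta_k).$$

*Proof.* Let $E$ be the event that no overflow occurs from time $k_0$ on. It suffices to treat each $k_0$ separately. Let $\mathcal F_k$ be generated by the messages before time $k$. By Lévy's zero-one law, $\mathbb P(E\mid\mathcal F_k)\to1$ almost surely on $E$. Fix such a run, its limit $\bar x$, and an eigenvector $w$ with eigenvalue $-\lambda<0$. Put $\Lambda=1+\gamma\lambda$.

By (1) and (2), every run satisfies

$$y^{j+1}-y^j=-\gamma\big(\nabla f(x^j)-\beta\nabla f(x^{j-1})+\zeta^j\big).$$

Define $Y_j$ on other runs using the same $w$ and $\bar x$. Linearizing at $\bar x$ gives a sequence $\omega_k\to0$ such that

$$\big|Y_{j+1}-\Lambda Y_j+\gamma\langle w,\zeta^j\rangle\big|\le\omega_k\delta_k\tag{3}$$

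whenever $x^j$ and $x^{j-1}$ are within $3C_0\delta_k$ of $\bar x$.

Fix $\eta\in(0,\frac12)$ and $m\ge1$, and choose $s\in\{\pm1\}$ with $sY_k=|Y_k|$. We define an alternative continuation for $m$ iterations from time $k$. Consider a scalar rounding in coordinate $l$, at relative position $t$ between two grid values.

- If $t\in[\eta,1-\eta]$, choose the neighbour that makes $s\,w_l\cdot(\text{rounding error})\le0$.
- Otherwise, choose the nearer neighbour. The error is then at most $\eta a_M\delta_k$.

At an overflow, the outcome is forced. Each choice has probability at least $\pi_0=\min\{\varphi(\eta),1-\varphi(1-\eta)\}>0$. So the continuation has conditional probability at least $\pi_0^{ndm}$.

For large $k$, this exceeds $\mathbb P(E^c\mid\mathcal F_k)$. The continuation therefore extends to a run in $E$, and in particular has no overflow. The two runs share $x^k$, so Lemma 1, applied to both, keeps the continuation within $3C_0\delta_k$ of $\bar x$. Along it, $|Y_{k+m}|\le6C_0\delta_k$, while (3) gives

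$$sY_{j+1}\ge\Lambda\,sY_j-(\gamma\sqrt d\,a_M\eta+\omega_k)\delta_k,\qquad k\le j<k+m.$$

Unrolling this inequality yields

$$\frac{|Y_k|}{\delta_k}\le\frac{6C_0}{\Lambda^m}+\frac{\gamma\sqrt d\,a_M\eta+\omega_k}{\Lambda-1}.$$

Let $k\to\infty$, and then let $m\to\infty$ and $\eta\to0$. $\square$

For a subspace $V$, let $S_V$ be the set of strict saddles at which all Hessian eigenvectors with negative eigenvalue are orthogonal to $V$.

**Lemma 3.** *The set $S_V+V$ is Lebesgue-null.*

*Proof.* Fix $\bar x\in S_V$, and let $r$ be the multiplicity of the smallest Hessian eigenvalue there. Near $\bar x$, the $r$ smallest eigenvalues remain negative and separated from the others. Their spectral subspace therefore has a smooth orthonormal frame $U(x)\in\mathbb R^{d\times r}$.

Let $\Psi(x)=U(x)^\top\nabla f(x)$. At a critical point, $D\Psi=U^\top\nabla^2f$ has rank $r$ and kernel $(\operatorname{range}U)^\perp$. So near $\bar x$, the set $\mathcal M=\Psi^{-1}(0)$ is a smooth manifold containing all nearby points of $S_V$.

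Let $\Pi:\mathcal M\to V^\perp$ be the orthogonal projection. At a point $x\in S_V\cap\mathcal M$, the image of $D\Pi$ is orthogonal to the nonzero subspace $\operatorname{range}U(x)\subset V^\perp$. Thus $x$ is a critical point of $\Pi$. By Sard's theorem, the critical values of a $C^\infty$ map form a null set. A countable cover of $S_V$ and Fubini's theorem finish the proof. $\square$

*Proof of Theorem 1.* From (1),

$$x^{k+1}-2x^k+x^{k-1}=-\gamma\big(\Delta^k-(1-\alpha)\Delta^{k-1}\big).$$

The grid is finite. Hence for $k\ge2$, the vectors $(y^{k+1}-2y^k+y^{k-1})/\delta_k$ lie in a finite set $\Phi$ that does not depend on $x^0$. Also, $y^k-(1-\beta)x^0$ is determined by finitely many messages, so it lies in a countable set $\Gamma$ that does not depend on $x^0$.

Suppose that a run satisfying Lemma 2 converges to a strict saddle $\bar x$. Let $V$ be the span of the elements of $\Phi$ that occur infinitely often. By Lemma 2, each of them is orthogonal to every eigenvector with negative eigenvalue. So $\bar x\in S_V$.

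Modulo $V$, the convergent sequence $y^k$ eventually has zero second differences, so it is eventually constant. Thus $y^k\in(1-\beta)\bar x+V$ for large $k$, and

$$x^0\in S_V+V-\frac{\Gamma}{1-\beta}.$$

There are finitely many possible $V$. By Lemma 3, the union of these sets is null. For $x^0$ outside this union, Lemmas 1 and 2 give the theorem. $\square$

## B Dead Zones

**Lemma 4.** *Let $\rho=\frac12$, $\theta\in(0,1]$ and $N\theta\ge2$. If $W_0\le B\delta_0$ and $W_{k+1}\le(1-\theta)W_k+\frac25\theta B\delta_k$ for $k<K$, then $W_k\le B\delta_k$ for $k\le K$.*

*Proof.* In a stage of scale $\delta$, the bound $B\delta$ is preserved. At the end of the stage, $W\le(\frac25+\frac35e^{-2})B\delta\le B\delta/2$. $\square$

*Proof of Theorem 2.* For $|u|\le a_M\delta$, every outcome of positive probability satisfies

$$|\mathcal D(u,\delta)-u|\le\max\{\delta,(1-\tau)|u|\}.\tag{4}$$

This is clear for $|u|\le\delta$. In a cell $[a_i\delta,a_{i+1}\delta]$ with $i\ge1$, rounding down costs at most $|u|/2$. Rounding up requires $t>\tau$ and costs at most $(1-\tau)a_i\delta$.

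Put $a=\alpha(1-\beta)$, $b=3/(1-\beta)$ and $\kappa=\gamma L/n$. The hypotheses give $n\ge180b/(a\tau)$, $36b\kappa\le a\tau/5$ and $N\kappa\ge2$. Define

$$f_1(x)=\frac L2x^2,\qquad f_i(x)=-\frac{L}{n-1}\psi(x)\quad(i\ge2).$$

Here $\psi$ is bounded and smooth, $|\psi''|\le2$, and $\psi(x)=x^2$ for $|x|\le9b\delta_0/L$. Assumption 1 holds, and $f=-Lx^2/(2n)$ near $0$.

Write $z^k=Lx^k$ and $e_1^k=h_1^k+\Delta_1^k-z^k$, with $e_1^{-1}=-z^0$. We prove by induction that workers $i\ge2$ send only zeros, and that

$$|v_1^k|\le3\delta_k,\qquad|e_1^{k-1}|\le3b\delta_k,\qquad|z^k|\le9b\delta_k.$$

The bounds hold at $k=0$. Suppose they hold up to time $k$. For $i\ge2$, we get $|v_i^k|\le54b\delta_k/(n-1)\le\tau\delta_k$, so these workers send zero again. The first worker does not overflow, and $|\zeta_1^k|\le3\delta_k$ by (4). Identity (2) also holds for this worker alone, so

$$|e_1^k|\le\beta|e_1^{k-1}|+(1-\beta)b\delta_k,\qquad z^{k+1}=(1-\kappa)z^k-\kappa e_1^k.$$

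Lemma 4, with $\theta=1-\beta$ and then with $\theta=\kappa$, gives the second and third bounds at time $k+1$. Moreover, $|z^{k+1}-z^k|\le12b\kappa\delta_k$.

For the first bound, (1) gives

$$v_1^{k+1}=(1-a)v_1^k-a\zeta_1^k+(z^{k+1}-z^k)-\beta(z^k-z^{k-1}).$$

Let $W_k=\max\{|v_1^k|,\delta_k\}$. By (4), $|\zeta_1^k|\le(1-\tau)W_k+\tau\delta_k$. Hence

$$W_{k+1}\le(1-a\tau)W_k+(a\tau+36b\kappa)\delta_k\le(1-a\tau)W_k+\tfrac65a\tau\delta_k.$$

Lemma 4 with $\theta=a\tau$ and $B=3$ completes the induction. $\square$

## C A Single-Worker Trap

In units of the current grid, the displacement from the saddle doubles at each refinement. Each stage must therefore fold a box into one of half the size, including along the unstable direction. We first do this by a program of coordinate steps in $\mathbb R^3$. Fifteen further coordinates then act as clocks that make rounded gradient descent execute the program.

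### C.1 The Program

For $u\in\mathbb R^3$, use the linear coordinates

$$s=u_1+300u_2+100u_3,\qquad p=10u_2,\qquad q=-10u_3.$$

Define the invertible symmetric matrix $G$ by

$$u^\top Gu=s^2+3000u_2^2-1000u_3^2.$$

Then $(Gu)_j=\nu_jy_j(u)$, where $\nu=(1,300,100)$ and, in this appendix, $(y_1,y_2,y_3)=(s,\,s+p,\,s+q)$.

A *step* decreases one coordinate by $1$. Steps in $u_1,u_2,u_3$ change $(s,p,q)$ by

$$(-1,0,0),\qquad(-300,-10,0),\qquad(-100,0,10),$$

respectively. A *push* $(j,\theta)$ is any sequence of steps in $u_j$, possibly empty, such that each step starts with $y_j>\theta-1$ and the final state has $y_j\le\theta+1$.

Let $Q(A,\ell)=\{|s|\le A,\ |p|\le\ell,\ |q|\le\ell\}$. Let $u^*=(2200,6,6)$, whose $(s,p,q)$ coordinates are $(4600,60,-60)$.

**Lemma 5.** *There are fourteen pushes $(j_t,\theta_t)$, with $j_t\ne j_{t+1}$, such that every execution starting in $u^*+Q(450,20)$ ends in $\frac12u^*+Q(152,10)$. No push can take more than $1000$ steps.*

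*Proof.* First start from $(s_0,p_0,q_0)\in Q(450,\ell)$ with $\ell\le20$, and apply the pushes in the table. Each entry is $(s,\,p-p_0,\,q-q_0)$ after the push, with $s$ correct to within $2$.

| Push | Case A | Case B |
|---|---|---|
| $(1,-500)$ | $(-500,0,0)$ | $(-500,0,0)$ |
| $(3,-500)$ | $(-600,0,10)$ | $(-500,0,0)$ |
| $(2,-550)$ | $(-600,0,10)$ | $(-800,-10,0)$ |
| $(1,-700)$ | $(-700,0,10)$ | $(-800,-10,0)$ |
| $(2,-750)$ | $(-1000,-10,10)$ | $(-800,-10,0)$ |
| $(3,-940)$ | $(-1000,-10,10)$ | $(-1000,-10,20)$ |

The second push takes at most one step. Case A is that it does, which forces $q_0>-3$. Case B is that it does not, which forces $q_0\le3$. The later rows are then forced, because $y_2$ and $y_3$ are within $22$ of the values computed from the table with $p_0=q_0=0$.

The seventh push is $(2,-1010)$. Either it takes one step, in which case $p_0>-3$ and we reach $s\approx-1300$, $p=p_0-20$. Or it takes none, in which case $p_0\le3$ and we stay at $s\approx-1000$, $p=p_0-10$.

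Measure the result from $(-1150,-15,15)$, which is the point $-u^*/4$. The $s$ coordinate is at most $152$ in absolute value. The $p$ coordinate is either $p_0-5$ with $p_0>-3$, or $p_0+5$ with $p_0\le3$. The same holds for $q$. So the seven pushes map

$$Q(450,\ell)\quad\text{into}\quad-\tfrac14u^*+Q\big(152,\max\{\ell-5,8\}\big).$$

Apply them twice, shifting the thresholds first by $y_j(u^*)$ and then by $y_j(\frac34u^*)$. The value of $\ell$ goes from $20$ to $15$ to $10$. The longest push takes at most $951$ steps. $\square$

### C.2 The Clocks

From now on, $O(\cdot)$ hides absolute constants independent of two parameters $\eta$ and $R$. We first take $\eta>0$ small and then take $R$ large. Put $T=R/\eta$.

Define vectors in $\mathbb R^3$ by $P_0=P_{15}=P_{16}=0$ and

$$P_t=(R-\nu_{j_t}\theta_t)\,\mathbf e_{j_t}\quad(1\le t\le14),\qquad B_t=\frac{P_{t+1}-2P_t+P_{t-1}}R\quad(1\le t\le15),$$

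where $\mathbf e_j$ are the coordinate vectors. Then $B_t=O(1)$. For $\xi=(u,w)\in\mathbb R^3\times\mathbb R^{15}$, set

$$F_{\rm in}(\xi)=\frac12u^\top Gu+\eta\sum_{t=1}^{15}w_t\langle B_t,u\rangle+\frac\eta2\sum_{t=1}^{15}\frac{w_t^2}t.$$

We study the recursion

$$\xi\leftarrow\xi-\operatorname{round}\big(\nabla F(\xi)/(2R)\big),\tag{5}$$

which rounds to a nearest integer with arbitrary ties. A coordinate rests if its partial derivative is in $(-R,R)$. It takes one step if the derivative is in $(R,3R)$.

Let $\bar w_t(k)=2tT-\min\{k,tT\}$. Call $\xi$ *admissible* if $u\in u^*+Q(450,20)$ and $|w_t-2tT|\le C_1$ for all $t$. The absolute constant $C_1\ge2$ is chosen in the next proof.

**Lemma 6.** *Run (5) with $F=F_{\rm in}$ for $N\ge16T$ iterations from an admissible state. Throughout, all partial derivatives lie in $(-R,3R)$, $u=O(1)$, and $w(k)=\bar w(k)+O(1)$. The vector $u$ rests before time $T/2$. Twice the final state is admissible.*

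*Proof.* We argue by induction on time that $u$ follows an execution of Lemma 5. During any such execution, $\|u\|$ is bounded by an absolute constant. Hence $t|\langle B_t,u\rangle|\le C_2$ for an absolute $C_2$ that does not depend on $C_1$.

The derivative in $w_t$ is $\eta(w_t/t+\langle B_t,u\rangle)$. So $w_t$ steps while it is above $tT+C_2$, and rests once it is below $tT-C_2$. This gives $w(k)=\bar w(k)+O(1)$, and the final $w_t$ is within $C_2+1$ of $tT$. Set $C_1=2(C_2+1)$.

The derivative in $u_j$ is therefore

$$\nu_jy_j(u)+J_j(k)+O(\eta),\qquad J(k):=\eta\sum_tB_t\bar w_t(k).$$

Summation by parts gives $R\sum_tB_t\min\{i,t\}=-P_i$ for $0\le i\le15$. In particular, $\sum_ttB_t=0$. So $J$ is the piecewise linear path with $J(iT)=P_i$, and it vanishes after time $15T$.

Consider the window $(t-\frac12)T\le k<(t+\frac12)T$, where $1\le t\le14$. For $j\ne j_t$, we have $0\le J_j(k)\le R/2+O(1)$, so $u_j$ rests. For $j=j_t$, adjacent pushes use other coordinates, so the derivative is

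$$R+\nu_j\big(y_j(u)-\theta_t\big)-\frac{|k-tT|}{T}(R-\nu_j\theta_t)+O(\eta).$$

For small $\eta$, a step is possible only if $y_j>\theta_t-1$. When $|k-tT|\le1000$, the third term is $O(\eta)$, so a step is forced if $y_j>\theta_t+1$. At most $1000$ steps are possible, so the window executes push $t$. Outside these fourteen windows, all three coordinates rest.

By Lemma 5, twice the final $u$ lies in $u^*+Q(304,20)$. The choice of $C_1$ handles $w$. $\square$

### C.3 Reaching the Trap

**Lemma 7.** *Run single-worker EF21 with round-to-nearest and a regular data type on a scalar quadratic of curvature $\chi>0$. Suppose that $\gamma\chi\le\frac1{12}$, $(1-\frac23\gamma\chi)^N\le\frac14$, and the initial derivative is in $[\delta_0,a_M\delta_0]$. Then no overflow occurs, and the derivative $z^k$ satisfies*

$$|g^{k+1}-z^k|\le\max\{\delta_k/2,\,z^k/3\},\qquad0\le g^{k+1}\le2z^k.\tag{6}$$

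*At the start of the stage of scale $\delta_*=\delta_02^{-\lceil\log_2a_M\rceil}$, the derivative lies in $[(1-2\gamma\chi)\delta_*,\delta_*]$.*

*Proof.* Without overflow, rounding an input $v$ has error at most $\max\{\delta/2,|v|/3\}$. Also $g^{k+1}\in\delta_k\mathbb Z$. We prove the first inequality of (6), together with $0<z^k\le a_M\delta_k$, by induction. Both hold at $k=0$.

If $z^k\le\frac32\delta_k$, the first inequality says that $g^{k+1}$ is a nearest multiple of $\delta_k$. So in all cases it implies $0\le g^{k+1}\le2z^k$. It also implies $g^{k+1}\ge\frac23z^k$ whenever $z^k>\delta_k/2$.

Hence $z^{k+1}\in[\frac56z^k,z^k]$, and the next input has magnitude at most

$$\max\{\delta_{k+1},z^k/3\}+z^k/6\le\max\{\tfrac32\delta_{k+1},z^k/2\}\le a_M\delta_{k+1}.$$

Its rounding error is at most $\max\{\delta_{k+1}/2,z^k/6\}$, which gives the first inequality at time $k+1$.

While $z>\delta/2$, each iteration multiplies $z$ by at most $1-\frac23\gamma\chi$. Thus if $z/\delta$ equals $r$ at the start of a stage, it is at most $\max\{r/2,1\}$ at the start of the next. This completes the induction and gives the upper bound at scale $\delta_*$.

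Finally, $z$ never falls below $\delta/2-\gamma\chi\delta$ within a stage. It rests below $\delta/2$, decreases by at most $\gamma\chi\delta$ on $[\delta/2,3\delta/2)$, and loses at most a sixth of its value above that. This gives the lower bound. $\square$

### C.4 Proof of Theorem 3

**The function.** Define the separable, strongly convex quadratic

$$F_{\rm out}(\xi)=\frac12\|u-u^*\|^2+(R-1)\sum_{j=1}^3(u_j-u_j^*)+\frac\eta2\sum_{t=1}^{15}\frac{w_t^2}t.$$

The function $\varrho(a)=\|\bar w(aT)\|/T$ does not depend on $T$ and strictly decreases on $[0,15]$. Fix a smooth cutoff $\omega$ with values in $[0,1]$, equal to $1$ below $\varrho(\frac14)$ and to $0$ above $\varrho(\frac18)$. Put

$$F=F_{\rm out}+\omega(\|\xi\|/T)\,(F_{\rm in}-F_{\rm out}).$$

On the support of the cutoff, $F_{\rm in}-F_{\rm out}$ is $O(T^2)$, its gradient is $O(T)$, and its Hessian is $O(1)$. So $\|\nabla^2F\|\le C_3$ for an absolute $C_3\ge1$. Set

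$$\sigma=\frac L{C_3},\qquad R=\frac1{2\gamma\sigma},\qquad f(x)=\sigma(\gamma\delta_*)^2F\Big(\frac{x-x^*}{\gamma\delta_*}\Big).$$

Taking $c$ small makes $R$ large and gives $\gamma L\le\frac1{12}$. Taking $C$ large gives $N\ge64T$.

The outer quadratic of $f$ has curvatures $\sigma$ and $\sigma\eta/t$, all at most $L$. By the diameter assumption, we can choose $x^*$ so that all its partial derivatives on $X$ lie in $[\delta_0,a_M\delta_0]$.

Assumption 1 and claim 1 now hold. The Hessian of $F_{\rm in}$ is invertible, because $G$ is invertible and the Schur complement is $\eta\operatorname{diag}(1/t)+O(\eta^2)$. The test vector $u=(0,1,-3)$, $w=0$ gives $\lambda_{\min}(\nabla^2f(x^*))\le-600\sigma$. This proves claim 2.

**Before the stage of scale $\delta_*$.** Let $\xi=(x-x^*)/(\gamma\delta_*)$. Apply Lemma 7 to each coordinate of the outer quadratic. That run decreases coordinatewise and arrives at

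$$w_t\in[2tT-2,2tT],\qquad u_j-u_j^*\in[R-1,R+1].$$

Until then, $\|\xi\|\ge T\varrho(0)-O(1)>T\varrho(\frac18)$. So it is also the run on $f$.

**Reduction to (5).** By (6), at the last of these iterations $g^{k+1}$ is a nearest point of $\delta_k\mathbb Z^{18}$ to $\nabla f(x^k)$, and $\|g^{k+1}\|_\infty\le\delta_k$. Whenever these two facts hold, each coordinate of the next input has magnitude at most

$$\delta_k/2+\sqrt{18}\,\gamma L\delta_k\le2\delta_{k+1}.$$

The grid contains $0,1,2$. So there is no overflow, and $g^{k+2}$ is again a nearest lattice point. Since $\nabla f/\delta_*=\nabla F/(2R)$, EF21 follows (5) as long as the partial derivatives of $F$ stay in $(-R,3R)$. We verify this along the way.

**The stage of scale $\delta_*$.** For the first $R+1\le T/16$ iterations, the state is outside the support of the cutoff. Every clock steps at each iteration, and $u-u^*$ enters $[0,1]^3$.

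We claim that $u-u^*$ stays in $[-1,1]^3$ until time $\lceil3T/8\rceil$. While it does, $F_{\rm in}-F_{\rm out}=O(R)$, so

$$\nabla F=(1-\omega)\nabla F_{\rm out}+\omega\nabla F_{\rm in}+O(\eta).$$

The clock derivatives lie in $(\frac32R,\frac52R)$, so every clock keeps stepping. Up to $O(\eta)$, the derivative in $u_j$ is a convex combination of $u_j-u_j^*+R-1$ and a number in $[-O(1),R/2]$. Hence $u_j$ never increases, and it can step only if $u_j-u_j^*\ge\frac12$. This proves the claim.

Now $[-1,1]^3\subset Q(450,20)$. So the state at time $\lceil3T/8\rceil$ is also reached by the $F_{\rm in}$ recursion from an admissible state, namely the current $u$ together with the initial $w$. From then on, that recursion has $\|\xi\|\le T\varrho(\frac38)+O(1)<T\varrho(\frac14)$, where $F=F_{\rm in}$. By Lemma 6, twice the state at the end of the stage is admissible.

**Later stages.** At a scale $\delta\le\delta_*/2$, use $\xi=(x-x^*)/(\gamma\delta)$. Each refinement doubles $\xi$, and by homogeneity of $F_{\rm in}$ the recursion is again (5). The iterates stay in the inner quadratic region, because

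$$\frac{\delta}{\delta_*}\|\xi\|\le\tfrac12T\varrho(0)+O(1)<T\varrho(\tfrac14).$$

Here we used $\varrho(\frac14)\ge\frac78\varrho(0)$. By Lemma 6 and induction, every stage starts at an admissible state. So $\xi$ remains bounded, and $\|x^k-x^*\|$ is at most a constant times $\delta_k$.

At every iteration, each coordinate of $g^{k+1}$ lies between zero and twice the corresponding partial derivative. Hence $\langle\nabla f(x^k),g^{k+1}\rangle\ge\frac12\|g^{k+1}\|^2$, and $\gamma\le1/L$ gives $f(x^{k+1})\le f(x^k)$. This proves claim 3. $\square$
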